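# Tail Analysis of Momentum LMS with Correlated Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*— For small step sizes, momentum LMS has the same learning curve and the same Gaussian limit as LMS with a rescaled step. This correspondence determines how far the equivalence extends to the tails of the steady-state error. For nondegenerate, time-reversible Gaussian inputs with summable covariances, and independent noise with all moments, we obtain the exact small-step asymptotics of the tail index at each fixed momentum factor. In this limit, positive momentum leaves the index unchanged for white inputs. For first-order autoregressive inputs with pole $r\in(0,1)$ it always raises the index, and the largest possible gain is of order $(1-r)^{-2/3}$.**

## I. Introduction

The momentum LMS (MLMS) algorithm [1], [2] updates a weight vector $W_k\in\mathbb R^d$ by

$$W_{k+1}=W_k+\mu(D_k-W_k^TX_k)X_k+\alpha(W_k-W_{k-1})\tag{1}$$

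with input $X_k$, desired response $D_k$, step size $\mu>0$, and momentum factor $\alpha\in(-1,1)$. Throughout, $\beta=1/(1-\alpha)$, and $\eta=\mu\beta$ is the effective step size.

Sharma, Sethares, and Bucklew [3] showed for dependent inputs that, as $\mu\to0$, the trajectory and the limiting Gaussian law depend on $(\mu,\alpha)$ only through $\eta$. MLMS then behaves like LMS with step $\eta$ [3, Example 1]. Further equivalence results appear in [4]–[7]. Yet [3] also describes MLMS as useful against error bursts, and a central limit theorem says little about rare, large errors.

We measure such errors by the *tail index* of the steady-state error $\hat W=W^*-W$, where $W^*$ is the optimum weight vector:

$$s(\mu,\alpha)=\sup\{s:E|\hat W|^s<\infty\}=\liminf_{x\to\infty}\frac{-\log P(|\hat W|>x)}{\log x}.$$

A larger index means a lighter tail.

It has been known since Kesten [8] that random linear recursions can have a finite index. For LMS with isotropic i.i.d. Gaussian inputs, the index solves a scalar equation [9], [10], from which the isotropic, $\alpha=0$ case of Theorem 2(c) below follows by Laplace's method. Hodgkinson and Mahoney [11] study the same mechanism for more general optimizers. For momentum algorithms, moment stability is proved in [7] for independent data and in [12] for a normalized algorithm with dependent data. Banman *et al.* [13] show that dependent data can destabilize momentum by resonance. To our knowledge, the index has not been determined for MLMS with correlated inputs.

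This correspondence computes $\lim_{\mu\to0}\eta\,s(\mu,\alpha)$ at fixed $\alpha$, for time-reversible Gaussian inputs and independent noise satisfying G1 and G2 below. Comparing MLMS with LMS at the same $\eta$, we find the following in the limit.

- Momentum never multiplies the index by more than $1.52\beta$.
- For white inputs, positive momentum leaves the index unchanged, and negative momentum lowers it by an explicit factor.
- For first-order autoregressive inputs with pole $r\in(0,1)$, every positive momentum factor raises the index. The best gain has order $(1-r)^{-2/3}$, reached when $1-\alpha$ has order $(1-r)^{2/3}$.

The last statement also holds for the linear predictor of [3, Sec. IV] with Gaussian innovations. Thus two filters with the same limiting learning curve and misadjustment can have tail indices whose ratio is arbitrarily large.

Section II reduces the index to a deterministic variational problem. Section III bounds its value. Section IV treats autoregressive inputs, linear prediction, and tapped delay lines.

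## II. The Tail Index of Momentum LMS

Fix $\alpha$ and assume the following.

G1) $\{X_k\}_{k\in\mathbb Z}$ is a zero mean stationary Gaussian process. The matrices $R_n=E[X_nX_0^T]$ are symmetric and absolutely summable, and $f(\omega)=\sum_nR_ne^{-in\omega}$ is positive definite for every $\omega$.

G2) $D_k=X_k^TW^*+U_{k+1}$, where the $U_k$ are i.i.d., independent of the input, and have zero mean, positive variance, and finite moments of all orders.

Symmetry of $R_n$ is time reversibility. It is automatic for scalar inputs and for white inputs, meaning those with $R_n=0$ for $n\ne0$. Put $F=\max_\omega\|f(\omega)\|$. Constants $c,C>0$ do not depend on $\eta$ or on the time horizon unless indicated.

Let $a=\sqrt{|\alpha|}$ and $\bar a=a\,\mathrm{sgn}\,\alpha$, and let $\Delta$ be the backward difference. We use a rescaling of the usual momentum coordinates (see, e.g., [7]),

$$S_k=(\hat W_k+\alpha\beta\Delta\hat W_k,\ a\beta\Delta\hat W_k).$$

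Then (1) is equivalent to

$$S_{k+1}=A(\sqrt\eta X_k)S_k-\eta U_{k+1}(X_k,aX_k),\qquad
A(x)=\begin{pmatrix}I-xx^T&\bar a\,xx^T\\-a\,xx^T&\alpha(I+xx^T)\end{pmatrix}.\tag{2}$$

Note that $\|A(x)-A(0)\|\le2|x|^2$. In steady state, $S_k$ and $\hat W_k$ have finite moments of the same orders.

A *string* is a finite sequence $y=(y_1,\dots,y_n)$ in $\mathbb R^d$, extended by zeros when convenient. Write $\|y\|^2=\sum|y_k|^2$ and $\Phi(y)=A(y_n)\cdots A(y_1)$. Let $T(y)$ be the upper left $d\times d$ block of $\Phi(y)$. It maps the error before the input burst $y$ to the error once the momentum has died out.

By Wiener's lemma, the Fourier coefficients $q_m$ of $f^{-1}$ are absolutely summable. Define

$$J(y)=\frac12\sum_{k,l}y_k^Tq_{k-l}y_l,\qquad
\theta(\alpha)=\inf_{y:\ \|T(y)\|>1}\frac{J(y)}{\log\|T(y)\|}.$$

Thus $\theta$ is the least Gaussian cost per unit of logarithmic growth. We have $\|y\|^2/(2F)\le J(y)\le C\|y\|^2$ and $\log\|T(y)\|\le2\|y\|^2$, while a single sample gives $T(x)=I-xx^T$. Hence $0<\theta<\infty$.

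**Theorem 1.** *Assume G1 and G2, and fix $\alpha\in(-1,1)$. For all small $\mu$, (1) has a stationary solution that attracts every other solution with probability one, and*

$$\lim_{\mu\to0}\eta\,s(\mu,\alpha)=\theta(\alpha).$$

The proof begins with two deterministic lemmas.

**Lemma 1.** *There are $\delta_0\in(0,1]$ and $c_0>0$ such that $\|A(x)\|\le1$ whenever $|x|\le\delta_0$. If $|y_1|,\dots,|y_d|\le\delta_0$, then*

$$\log\|\Phi(y_1,\dots,y_d)\|\le-c_0\lambda,\qquad\lambda=\lambda_{\min}\Big(\sum_ky_ky_k^T\Big).$$

*Proof:* The matrix $A(x)$ maps $(z,v)$ to $(z-\psi x,\ \alpha v-a\psi x)$, where $\psi=x^T(z-\bar av)$. For small $|x|$, the squared norm therefore decreases by at least

$$2\psi^2+(1-\alpha^2)|v|^2-4|x||\psi||v|-2|x|^2\psi^2\ge c(\psi^2+|v|^2).$$

Start from a unit vector $(z_1,v_1)$, and let $D$ be the total decrease in $d$ steps. Since $|y_k^Tz_1|\le|v_k|+\sum_{j\le k}|\psi_j|$, we get $\lambda|z_1|^2\le CD$. Also $|v_1|^2\le CD$ and $\lambda\le1$. Hence $D\ge c\lambda$. ∎

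**Lemma 2.** *For $0<t<\theta$, there is $C$ such that $\|\Phi(y)\|\le Ce^{J(y)/t}$ for every string $y$.*

*Proof:* If $\alpha=0$, then $\Phi=T\oplus0$. Otherwise, let $u_1,\dots,u_d$ be an orthonormal basis. The first block column and first block row of $\sum_i(A(0)-A(u_i))$ are $(I,aI)^T$ and $(I,-\bar aI)$. Those of $A(0)$ are $(I,0)^T$ and $(I,0)$.

Each block of $\Phi(y)$ is therefore a fixed linear combination of the matrices $T(u,y,u')$ with $u,u'\in\{0,u_1,\dots,u_d\}$. Now use $\|T\|\le e^{J/\theta}$ and $\sqrt{J(u,y,u')}\le\sqrt{J(y)}+C$. ∎

The main estimate is stated for a larger class of inputs, which will be needed in Section IV.

**Proposition 1.** *Let $f$ be as in G1, and let $0<t<\theta$. Let $X$ be a zero mean stationary Gaussian process with spectral density at most $f$, such that $X_1,\dots,X_d$ are linearly independent with positive probability. For every sufficiently small $\eta$, the moment $E\|\Phi(\sqrt\eta X_1,\dots,\sqrt\eta X_n)\|^{t/\eta}$ decays exponentially in $n$.*

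*Proof:* Fix $t_1\in(t,\theta)$, with constant $C_1\ge1$ in Lemma 2. Choose $\epsilon\in(0,1)$ so that

$$\gamma:=(1+\epsilon)t/t_1+8\epsilon tF<1.$$

Choose $L$ large and then $\delta\in(0,\delta_0]$ small so that, with $\nu=|\alpha|^L+4L\delta^2$,

$$F\sum_m\|q_m\|\min(1,|m|/L)\le\epsilon,\qquad 2C_1\nu\le\epsilon\delta_0^2.\tag{3}$$

*Step 1: Localizing the cost.* Let $\{1,n\}\subset\mathcal A\subset\{1,\dots,n\}$. Break $\mathcal A$ into clusters wherever consecutive elements differ by more than $4L$. For a cluster $\Gamma$, put $\Gamma_j=[\min\Gamma-j,\ \max\Gamma+j]$. The intervals $\Gamma_{2L}$ are disjoint. Define the quadratic forms

$$Q_{\mathcal A}(y)=\frac1L\sum_{j=0}^{L-1}\sum_\Gamma J(y|_{\Gamma_j}),\qquad N_{\mathcal A}(y)=\sum_{k\in\mathcal A}|y_k|^2.$$

For fixed $j$, the $\Gamma_j$ and the complementary intervals partition $\mathbb Z$. The costs of the parts sum to $J(y)$ minus the terms whose indices $k,l$ lie in different parts. Each gap between adjacent integers is a boundary for at most one $j$. A pair $k,l$ is therefore separated for at most $\min(L,|k-l|)$ values of $j$. By (3), $Q_{\mathcal A}\le(1+\epsilon)J$ on $\ell^2$, and so

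$$H_{\mathcal A}:=(t/t_1)Q_{\mathcal A}+4\epsilon tN_{\mathcal A}\le\gamma J.$$

Write $H_{\mathcal A}(y)=\frac12|My|^2$, where $M$ has rank at most $d(4L+1)|\mathcal A|$. The last inequality implies that $MX$ has covariance at most $\gamma I$. Fixing $p>1$ with $p\gamma<1$, we obtain, for each deterministic $\mathcal A$,

$$Ee^{pH_{\mathcal A}(X)}\le(1-p\gamma)^{-d(4L+1)|\mathcal A|/2}.\tag{4}$$

*Step 2: Two pathwise bounds.* Now set

$$y_k=\sqrt\eta X_k,\qquad\mathcal A=\{1,n\}\cup\{1\le k\le n:|y_k|>\delta\},\qquad\Psi_n=\Phi(y_{1-2L},\dots,y_{n+2L}).$$

Let $B=2\log C_1+\sum\log(1+2|y_k|^2)$, where the sum runs over the $4L$ indices of $\Psi_n$ outside $[1,n]$. Every moment of $e^B$ is bounded uniformly in $n$.

Take $j<L$ and a cluster containing neither $1$ nor $n$. Then $\Phi(y|_{\Gamma_{2L}})=P''\Phi(y|_{\Gamma_j})P'$. By Lemma 1 and telescoping, $P'$ and $P''$ are contractions within $\nu$ of $I\oplus0$. Lemma 2 gives

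$$\|\Phi(y|_{\Gamma_{2L}})\|\le(1+2C_1\nu)\exp\{J(y|_{\Gamma_j})/t_1\}.$$

If no sample in $\Gamma$ exceeds $\delta_0$, the left side is at most one. In either case, (3) yields

$$\log\|\Phi(y|_{\Gamma_{2L}})\|\le J(y|_{\Gamma_j})/t_1+\epsilon\sum_{k\in\Gamma}|y_k|^2.$$

For the one or two remaining clusters, apply Lemma 2 on $\Gamma_j$. All other factors with indices in $[1,n]$ are contractions. Averaging over $j$ gives

$$\log\|\Psi_n\|\le B+Q_{\mathcal A}(y)/t_1+\epsilon N_{\mathcal A}(y).\tag{5}$$

Next, divide $X_1,\dots,X_n$ into $\lfloor n/d\rfloor$ blocks of length $d$ and a remainder. Let $g_i$ be the smaller of $1$ and the least singular value of block $i$, and put $Y_n=\sum g_i^2$. At most $|\mathcal A|$ blocks meet $\mathcal A$, so Lemma 1 gives

$$\log\|\Psi_n\|\le B+2N_{\mathcal A}(y)+c_0\eta|\mathcal A|-c_0\eta Y_n.\tag{6}$$

*Step 3: Expectations.* Combine (5) and (6) with weights $1-\epsilon$ and $\epsilon$, and use $N_{\mathcal A}(X)\ge(|\mathcal A|-2)\delta^2/\eta$. The result is

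$$\frac t\eta\log\|\Psi_n\|\le\frac t\eta(B+2\delta^2)+Z-\epsilon tc_0Y_n,\qquad
Z=H_{\mathcal A}(X)-\epsilon t\Big(\frac{\delta^2}\eta-c_0\Big)|\mathcal A|.$$

Summing (4) over all possible values of $\mathcal A$,

$$Ee^{pZ}\le\big(1+Ce^{-\epsilon t\delta^2/\eta}\big)^n.$$

A $\Lambda$-Lipschitz function of a standard Gaussian vector falls below its mean by $x$ with probability at most $e^{-x^2/(2\Lambda^2)}$ [16]. Apply this to $\sum g_i$, which has $\Lambda=\sqrt{Fn}$ and mean at least $cn$ for $n\ge d$. Since $Y_n\ge(\sum g_i)^2/n$, we get $Ee^{-\lambda Y_n}\le Ce^{-cn}$ for each fixed $\lambda>0$.

Hölder's inequality with exponents $2p',p,2p'$, where $p'=p/(p-1)$, now gives

$$E\|\Psi_n\|^{t/\eta}\le C_\eta\big(1+Ce^{-\epsilon t\delta^2/\eta}\big)^ne^{-cn}.$$

This decays exponentially when $\eta$ is small. ∎

*Proof of Theorem 1:* Let $t<\theta$. By Proposition 1 and Hölder's inequality, the series

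$$S_k=-\eta\sum_{j<k}U_{j+1}\,\Phi(\sqrt\eta X_{j+1},\dots,\sqrt\eta X_{k-1})\,(X_j,aX_j)\tag{7}$$

converges in $L^s$ for $1\le s<t/\eta$. It is a stationary solution of (2), and it attracts all others by the Borel–Cantelli lemma. Thus $\liminf\eta s\ge\theta$. This part does not use independence of $U$ and $X$.

For the converse, we need a lower bound on the probability of a burst. The density of $(X_1,\dots,X_n)$ at $x$ is at least $(2\pi F)^{-dn/2}e^{-J(x)}$, because the inverse of a section of the covariance operator is at most the same section of its inverse. Hence, for $\epsilon>0$ and any string $h$ of length $n$,

$$P\big(|\sqrt\eta X_k-h_k|\le\sqrt\eta,\ 1\le k\le n\big)\ge\exp\{-(1+\epsilon)J(h)/\eta-C_\epsilon n\}.\tag{8}$$

Call this event the *tube* around $h$.

Let $t>\theta$. Choose $y$ and $\epsilon>0$ such that, with $\rho=\|T(y)\|^2$,

$$t(\log\rho-\epsilon)>(1+\epsilon)(2J(y)+\epsilon).\tag{9}$$

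Let $\tilde y$ be $y$ reversed. By G1, $J(\tilde y)=J(y)$. The matrix $A(x)$ is symmetric for $\alpha\le0$, and is conjugate to its transpose by $I\oplus(-I)$ for $\alpha>0$. Therefore $T(\tilde y)=T(y)^T$.

Put $z=(0^L,y,0^L,\tilde y,0^L)$, where powers denote repetition, and let $\ell$ be its length. As $L\to\infty$,

$$\Phi(z)\to M:=T(y)^TT(y)\oplus0.$$

Let $\Pi$ be the orthogonal projection on the top eigenspace of $M$, and let $\mathcal C=\{v:|v-\Pi v|\le|\Pi v|\}$. Every matrix in some open neighborhood of $M$ maps $\mathcal C$ into itself and multiplies $|\Pi v|$ there by at least $\rho e^{-\epsilon}$. Fix $L\ge1$ so large that $\Phi(z)$ lies in this neighborhood and $J(z^m)\le m(2J(y)+\epsilon)$ for all $m$. The latter is possible because the $q_k$ are summable.

Let $u$ be a top unit eigenvector of $T(y)^TT(y)$. Since $a<1$, the vector $(u,au)$ is interior to $\mathcal C$. Also $J(u,z^m)\le J(z^m)+C$.

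By G2 and conditional Jensen's inequality, $E|S_k|^{t/\eta}$ is at least the same moment of any single term of (7). Take the term with $m\ell$ matrix factors and restrict it to the tube around $(u,z^m)$. For small $\eta$, (8) gives

$$E|S_k|^{t/\eta}\ge c_\eta\exp\Big\{\frac m\eta\big[t(\log\rho-\epsilon)-(1+\epsilon)(2J(y)+\epsilon)\big]-C_\epsilon m\ell\Big\}.$$

By (9), for small $\eta$ this tends to infinity with $m$. Thus $\limsup\eta s\le\theta$. ∎

## III. Limits on the Effect of the Momentum Factor

Put $\kappa(\alpha)=2F\theta(\alpha)$, so that $s(\mu,\alpha)\sim\kappa(\alpha)/(2F\eta)$. Define

$$b(\alpha)=\beta\min_{\rho>1}\frac{(1+\rho)(1+\alpha/\rho)}{\log\rho},\qquad b_0=b(0)=3.591\ldots\tag{10}$$

At $\alpha=0$ the minimizer is $\rho=b_0$. The function $b$ is strictly increasing and tends to $1$ as $\alpha\to-1$. For $\alpha\ge0$, we have $\beta b_0\le b(\alpha)\le\beta(b_0+1)$.

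**Theorem 2.** *Under G1, the following hold in every dimension.*

*(a) $b(\min(\alpha,0))\le\kappa(\alpha)\le2e\beta$.*

*(b) If $\|f(\omega)\|$ attains its maximum at $0$ or $\pi$, then $\kappa(\alpha)\le b(\alpha)$, with equality for $\alpha\le0$.*

*(c) For white inputs, $\kappa(\alpha)=b(\min(\alpha,0))$.*

*(d) $\kappa(\alpha)\to b_0$ as $\alpha\to1$.*

By (a), $\kappa(\alpha)/\kappa(0)\le2e\beta/b_0<1.52\beta$. Together with Theorem 1, it also gives $\lim\mu s(\mu,\alpha)\le e/F$ for every momentum factor.

We first record the spectrum of $A(x)$. Apart from $1$ and $\alpha$, its eigenvalues are the roots of

$$\zeta^2-\big(1+\alpha-|x|^2/\beta\big)\zeta+\alpha=0.$$

A root outside the unit disk must equal $-\rho$, where $\rho>1$ and $|x|^2=\beta(1+\rho)(1+\alpha/\rho)$. The spectral radius therefore satisfies

$$\log\mathrm{rad}\,A(x)\le|x|^2/b(\alpha),\tag{11}$$

with equality at the minimizer in (10).

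We also need a determinant formula, of the type found by Jost and Pais in scattering theory [14]. Replace each $y_ky_k^T$ in $\Phi$ by an arbitrary complex matrix $M_k$. The trajectory started at $(w,0)$ has errors $w_k$ satisfying

$$w_k=w-\sum_{j<k}(1-\alpha^{k-j})M_jw_j,\qquad Tw=w-\sum_jM_jw_j.\tag{12}$$

Let $\mathbf M=\mathrm{diag}(M_k)$, let $\mathbf 1$ be a column of identity blocks, and let $\mathcal L$ be strictly lower triangular with blocks $(1-\alpha^{k-j})I$. Then $T=I-\mathbf 1^T\mathbf M(I+\mathcal L\mathbf M)^{-1}\mathbf 1$ and $\det(I+\mathcal L\mathbf M)=1$. Sylvester's identity gives

$$\det T=\det\big(I-(G\otimes I)\mathbf M\big),\qquad G_{kj}=\alpha^{\max(k-j,0)}.\tag{13}$$

Subtracting from each row $\alpha$ times the preceding one shows that $\det G=(1-\alpha)^{n-1}$. For $\alpha\ge0$, we may replace $G_{kj}$ in (13) by $\alpha^{|k-j|/2}$. This follows by a diagonal conjugation, and by continuity at $\alpha=0$.

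**Lemma 3.** *Let $0\le\alpha<1$, and let $\lambda_i$ be the eigenvalues of the positive semidefinite matrix $K_{kj}=|y_k||y_j|\alpha^{|k-j|/2}$. Then*

$$\|T(y)\|\le\prod_i\max(1,\lambda_i-1)\le e^{\|y\|^2/b_0}.\tag{14}$$

*Proof:* The idea is to pass to quaternions, for which the determinant controls the norm.

Fix a unit vector $w$, and let $(z_k,v_k)$ be the trajectory from $(w,0)$. The Gram matrix of $(z_{k+1},v_{k+1})$ depends only on that of $(z_k,v_k,y_k)$. We can therefore choose, inductively, inputs in $\mathbb R^4$ that reproduce all these Gram matrices. This preserves $|Tw|$ and every $|y_k|$. So assume $d=4$, and identify $\mathbb R^4$ with $\mathbb C^2$.

Write $y_ky_k^T=\frac12|y_k|^2(I+O_k)$ with $O_k$ orthogonal. Since $SU(2)$ is transitive on spheres, there is $\Omega_k\in SU(2)$ with $\Omega_kw_k=O_kw_k$. Using $M_k=\frac12|y_k|^2(I+\Omega_k)$ in (12) leaves this trajectory unchanged.

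The resulting complex $2\times2$ matrix $T'$ is a real polynomial in the $\Omega_k$. It is thus a quaternion, that is, a nonnegative multiple of an element of $SU(2)$. By (13),

$$|Tw|^2=\det T'=\det\big(I-\tfrac12(K\otimes I_2)(I+\Omega)\big),\qquad\Omega=\mathrm{diag}(\Omega_k).$$

Diagonalize $K\otimes I_2$ by a unitary change of basis, under which $\Omega$ remains unitary. In the matrix on the right, each of the two rows belonging to $\lambda_i$ then has norm at most

$$|1-\lambda_i/2|+\lambda_i/2=\max(1,\lambda_i-1).$$

Hadamard's inequality proves the first bound. The second follows from $\log\max(1,\lambda-1)\le\lambda/b_0$ and $\mathrm{tr}\,K=\|y\|^2$. ∎

*Proof of Theorem 2:* (a) Recall that $2FJ(y)\ge\|y\|^2$. For $\alpha\ge0$, the lower bound follows from (14). For $\alpha\le0$, it follows from (11), because $A(x)$ is symmetric.

For the upper bound we use Herman's subharmonicity argument [15]. Choose $\omega_0$ and a real unit vector $u$ with $f(\omega_0)u=Fu$, and let

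$$y_k=2\sqrt{e\beta}\,\cos(\omega_0k+\phi)\,u,\qquad1\le k\le n.$$

By the scalar case of (13), $u^TT(y)u$ is a trigonometric polynomial in $2\phi$ of degree $n$. Its leading coefficient has modulus $(1-\alpha)^{n-1}(e\beta)^n=\beta e^n$. By Jensen's formula, the average of $\log\|T(y)\|$ over $\phi$ is at least $n+\log\beta$. The average of $J(y)$ is

$$e\beta\sum_{k,l=1}^nu^Tq_{k-l}u\,\cos\omega_0(k-l)=e\beta n/F+o(n).$$

Since $\theta\log\|T\|\le J$, it follows that $\theta\le e\beta/F$.

(b) Take $y_k=(\pm1)^kx$, where $x$ is parallel to $u$ and attains equality in (11). Then $\log\|\Phi(y)\|\ge n|x|^2/b(\alpha)$ and $J(y)=n|x|^2/(2F)+o(n)$. Apply Lemma 2 and let $n\to\infty$.

(c) A single sample parallel to $u$, with squared length $1+b_0$, gives $\kappa\le(1+b_0)/\log b_0=b_0$. Combine this with (a) and (b).

(d) For large $n$ and a suitable $\phi$, the sinusoid in (a) satisfies $2FJ(y)\le(1+\epsilon)\|y\|^2$. Fix such a string and rescale it so that $\|y\|^2=1+b_0$. As $\alpha\to1$, (13) gives $u^TT(y)u\to1-\|y\|^2=-b_0$. Hence $\limsup\kappa\le(1+\epsilon)b_0$, and (a) completes the proof. ∎

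## IV. Application to Autoregressive Inputs and Linear Prediction

Let the input be the stationary solution of

$$X_{k+1}=rX_k+V_{k+1},\qquad0<r<1,\tag{15}$$

where the $V_k$ are i.i.d. $N(0,\sigma^2I_d)$. Then G1 holds, $F=\sigma^2/(1-r)^2$, and

$$2FJ(y)=\|y\|^2+\tau^2\|\Delta y\|^2,\qquad\tau=\frac{\sqrt r}{1-r}.\tag{16}$$

Theorem 2(b) gives $\kappa(0)=b_0$. The limiting ratio of the MLMS index to the LMS index at equal $\eta$ is therefore $\mathcal G(\alpha,r)=\kappa(\alpha)/b_0$. For $\alpha<0$, it equals $b(\alpha)/b_0<1$.

**Theorem 3.** *For the input (15) and $0<\alpha<1$, the following hold.*

*(a) $1<\mathcal G(\alpha,r)\le b(\alpha)/b_0$, and $\mathcal G(\alpha,r)\to b(\alpha)/b_0$ as $r\to1$.*

*(b) There are absolute constants $c,C>0$ such that*

$$c\min\{\beta,\ 1+\tau^2/\beta^2\}\le\mathcal G(\alpha,r)\le C\min\{\beta,\ 1+\tau^2/\beta^2\}.$$

*Consequently, $\sup_\alpha\mathcal G(\alpha,r)$ has order $(1-r)^{-2/3}$. As $r\to1$, this order is attained exactly when $1-\alpha$ has order $(1-r)^{2/3}$.*

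The two terms in (b) come from two kinds of burst. A sustained burst needs about $\beta$ times more power to destabilize MLMS than LMS. A burst shorter than the memory $\beta$ acts like a single sample, but by (16) its cost is inflated by a factor of about $1+\tau^2/\beta^2$. The next lemma shows that no other burst does substantially better.

**Lemma 4.** *Let $0\le\alpha<1$. Every string satisfies*

$$\log\|T(y)\|\le\|y\|^2/\beta+2\beta^2\|\Delta y\|^2.\tag{17}$$

*For each $b'\in(0,b(\alpha))$, there is also a constant $C'$ such that every string satisfies*

$$\log\|T(y)\|\le\|y\|^2/b'+C'\|\Delta y\|^2.\tag{18}$$

*Proof of (17):* If $\alpha<1/2$, then $\beta<b_0$ and (14) suffices. Otherwise, put $h=1-\alpha$ and $p_k=\sqrt h\,y_k$, with $p_0=0$. Starting from a unit vector $w_1$ and $u_1=0$, the homogeneous recursion is

$$\psi_k=p_k^Tw_k,\qquad u_{k+1}=\alpha u_k-\psi_kp_k,\qquad w_{k+1}=w_k+u_{k+1}.$$

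The vector $\zeta_k=hw_k+\alpha u_k$ satisfies $\zeta_{k+1}=\zeta_k-\psi_kp_k$ and $\zeta_{n+1}=hT(y)w_1$. Define

$$\mathcal E_k=|\zeta_k|^2+|u_k|^2+2(p_{k-1}^Tw_k)^2,\qquad\mathcal E_k'=|\zeta_k|^2+|u_k|^2+2\alpha\psi_k^2.$$

Expanding the squares gives the identity

$$\mathcal E_{k+1}=\mathcal E_k'-(1-\alpha^2)|u_k|^2-2|p_k|^2\psi_k^2+2(p_k^Tu_{k+1})^2.$$

Since $2\alpha\ge1$, we have $|u_{k+1}|^2\le(1+|p_k|^2)\mathcal E_k'$. Therefore

$$\mathcal E_{k+1}\le(1+2|p_k|^2+2|p_k|^4)\,\mathcal E_k'\le e^{2|p_k|^2}\mathcal E_k'.$$

Next let $g=(\Delta p_k)^Tw_k$. Using $h^2|w_k|^2\le2\mathcal E_k$,

$$\mathcal E_k'-\mathcal E_k=-2h\psi_k^2+4\psi_kg-2g^2\le2g^2/h\le4h^{-3}|\Delta p_k|^2\mathcal E_k.$$

Thus $\mathcal E_{k+1}\le\exp(2|y_k|^2/\beta+4\beta^2|\Delta y_k|^2)\,\mathcal E_k$. Since $\mathcal E_1=h^2$ and $\mathcal E_{n+1}\ge h^2|T(y)w_1|^2$, (17) follows.

*Proof of (18):* Choose $b''\in(b',b(\alpha))$, and choose $m\ge1$ with $\log(1+2|x|^2)\le|x|^2/b'$ for $|x|\ge m$. On the shell $\delta_0/2\le|x|\le2m$, the matrices $e^{-|x|^2/b''}A(x)$ form a compact family with spectral radii below one, by (11). Hence there is $L\ge2$ with $\|A(x)^L\|\le e^{L|x|^2/b''}$ throughout the shell.

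Call a block $(y_1,\dots,y_L)$ *flat* if $\sum_{k=2}^L|\Delta y_k|^2\le\nu\sum_{k=1}^L|y_k|^2$. For small $\nu$, a flat block has $|y_k-y_1|\le2L\sqrt\nu\,|y_1|$ for all $k$. If $\nu$ is small enough, it also satisfies $\log\|\Phi\|\le\sum|y_k|^2/b'$. This follows from Lemma 1 when $|y_1|\le\delta_0/2$, from the choice of $m$ when $|y_1|\ge2m$, and from compactness and $b'<b''$ on the shell.

Any other block satisfies $\log\|\Phi\|\le2\sum|y_k|^2\le(2/\nu)\sum_{k=2}^L|\Delta y_k|^2$. Pad $y$ with zeros, which leaves $T(y)$ unchanged, and sum over blocks. ∎

*Proof of Theorem 3:* (a) The upper bound is Theorem 2(b). By (16) and (18), $\kappa\ge\min(b',\tau^2/C')$, which gives the limit as $r\to1$.

For the strict inequality, take $b_0<b'<b(\alpha)$ and combine (14) and (18) with weights $1-\lambda$ and $\lambda$. Then

$$\frac1\kappa\le\max\Big\{\frac{1-\lambda}{b_0}+\frac\lambda{b'},\ \frac{\lambda C'}{\tau^2}\Big\},$$

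which is less than $1/b_0$ for small $\lambda>0$.

(b) By (14), (16), and (17),

$$\kappa\ge\max\big\{b_0,\ \min(\beta,\ \tau^2/(2\beta^2))\big\}.\tag{19}$$

This gives the lower bound. Theorem 2(b) gives $\kappa\le(b_0+1)\beta$.

For the other upper bound, let $n=1+\lfloor\beta/16\rfloor$. Take $y_k$ proportional to $\sin(\pi k/(n+1))\,u$ for $1\le k\le n$, where $u$ is a fixed unit vector and $\|y\|^2=4$. Then $\|\Delta y\|^2\le4(16\pi/\beta)^2$.

Every factor $\alpha^{|k-j|/2}$ is at least $15/16$. So $K$ has an eigenvalue of at least $15/4$, and its other eigenvalues sum to at most $1/4$. By the scalar case of (13),

$$\|T(y)\|\ge|\det(I-K)|\ge\tfrac{11}4\cdot\tfrac34>2.$$

Hence $\kappa\le4\big(1+(16\pi\tau/\beta)^2\big)/\log2$. Maximizing $\min\{\beta,1+\tau^2/\beta^2\}$ over $\beta$ proves the last assertions. ∎

In linear prediction the noise drives the later inputs, so G2 fails. The conclusion is unchanged.

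**Corollary 1.** *Let $d=1$ in (15), and let $D_k=X_{k+1}$, so that $W^*=r$. Then the conclusion of Theorem 1 holds. In particular, Theorem 3 gives the gain in tail index for this predictor.*

*Proof:* Here $U_k=V_k$. Only the divergence of moments needs a new argument. Keep the notation from the proof of Theorem 1, and note that $S_k$ is a function of $\{X_j\}_{j\le k}$.

Fix $\{X_j\}_{j\le-1}$ with $X_{-1}\ne0$. For $X_0=\xi\to\infty$ and $|X_1|\le1$, (2) gives

$$S_1=\eta\mu X_{-1}\xi^3\,(1,a)+O(\xi^2).$$

So for every $R$, the event $\{S_1\in\mathcal C,\ |\Pi S_1|\ge R,\ |X_1|\le1\}$ has positive probability.

The input is Markov, $X_1$ has a bounded density, and $z$ begins with a zero. Hence (8), with a larger $C_\epsilon$, holds for the tube around $(z^m,0)$ conditionally on this event.

On the tube, the forcing term $\eta X_k(X_{k+1}-rX_k)(1,a)$ is bounded. One period thus maps $S$ to $M'S+O(1)$, with $M'$ close to $\Phi(z)$. For $|S|\ge R$, this equals $M''S$ with $\|M''-M'\|=O(1/R)$. If $R$ is large, the state stays in $\mathcal C$, and $|\Pi S|$ grows by a factor of at least $\rho e^{-\epsilon}$ per period. By (9), $E|S_k|^{t/\eta}=\infty$ for small $\eta$. ∎

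A tapped delay line with $d\ge2$ has a singular spectral density, so G1 fails. Momentum still gains at least as much.

**Corollary 2.** *Let $X_k=(x_k,\dots,x_{k-d+1})$, where $x_k$ is the scalar process (15), and assume G2. Put $F=d\sigma^2/(1-r)^2$, and let $\kappa$ belong to the $d$-dimensional input (15). For each fixed $\alpha\in(-1,1)$,*

$$\kappa(\alpha)\le\liminf_{\mu\to0}2F\eta\,s(\mu,\alpha)\le\limsup_{\mu\to0}2F\eta\,s(\mu,\alpha)\le b(\alpha).$$

*The limit is therefore $b(\alpha)$ for $\alpha\le0$. For $\alpha>0$, the asymptotic gain over LMS is at least $\mathcal G(\alpha,r)$.*

*Proof:* The spectral density of $X$ is at most that of (15) with $\sigma^2$ replaced by $d\sigma^2$. The determinant of $(X_1,\dots,X_d)$ is a nonzero polynomial in the $x_k$, so it is almost surely nonzero. Proposition 1 and (7) give the lower bound.

For the upper bound, let $\bar y$ have equal coordinates and attain equality in (11). Then $A(\bar y)$ is diagonalizable, with a strictly dominant eigenvalue $-\rho$.

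The vector $(\bar y,a\bar y)$ has a nonzero component along the dominant eigenvector. For $\alpha=0$ it is that eigenvector. Otherwise it lies in the invariant plane spanned by $(\bar y,0)$ and $(0,\bar y)$, and it is not an eigenvector. Choose an inner product in which an eigenbasis is orthogonal and $(\bar y,a\bar y)$ is interior to the corresponding cone $\mathcal C$.

Now repeat the last step of the proof of Theorem 1 with period one, applying (8) to the scalar process and a constant string. The logarithmic growth per step is $\log\rho=|\bar y|^2/b(\alpha)$, and the cost per step is $|\bar y|^2/(2F)$. Their ratio gives the bound. ∎

*Example:* The predictor in [3] is simulated with $r=0.8182$ and $\alpha=0,\pm0.5,\pm0.8$. Take Gaussian innovations, match the effective step sizes, and let $\mu\to0$. The factors $\alpha=-0.8$ and $-0.5$ multiply the tail index by about $0.40$ and $0.56$. The factors $0.5$ and $0.8$ strictly increase it, by ratios that tend to about $2.26$ and $6.00$ as $r\to1$. For $r=0.999$ and $\alpha=0.98$, (19) and Theorem 2(b) place the gain between $13$ and $64$.

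## V. Conclusions

For Gaussian inputs satisfying G1 and noise satisfying G2, the small-step tail index of MLMS was reduced to the cost of the most efficient input burst. The equivalence of MLMS and LMS extends to this index for white inputs and nonnegative momentum. For first-order autoregressive inputs it fails at every nonzero momentum factor, and the largest gain has order $(1-r)^{-2/3}$.

All results let $\mu\to0$ with $\alpha$ and the input fixed, and no rate of convergence was obtained. For delay lines with positive momentum, only the bounds of Corollary 2 were proved.
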